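# Linear Convergence and Sharp Complexity Bounds for Safeguarded Lagrangian Transformation Methods in Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lagrangian transformation (LT) method is a primal exterior point method whose multipliers move through interior ellipsoids of the dual space. Its known complexity bounds cover only some transformations and carry a logarithmic factor.

We consider differentiable convex problems with $q$ constraints, a Slater point and a nonempty bounded solution set, and we assume that subproblems are solved exactly. We cap the scaling parameter by means of a complementarity residual and add a safeguard that slightly raises the multipliers. For every transformation in Polyak's class the dual gap is then $O(q/\sigma_N)$, where $\sigma_N$ is the sum of the scaling parameters. The constant depends on the transformation, the safeguard and the starting multipliers.

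With the largest permitted parameters the gap is $O(\exp(-(1-9\omega)rN/\sqrt q))$, and every step stays in a Dikin ellipsoid of radius $(1+7\omega)r$. Here $0<\omega\le1/20$ is arbitrary, and $r$ is small in terms of $\omega$ and the transformation only. The first bound is sharp in order, and the exponent in the second is sharp up to a factor $1+O(\omega)$.

For the truncated modified barrier (MBF) transformation the linear rate needs no safeguard. With neither cap nor safeguard, the method can fail for every transformation in the class.

**Keywords:** Lagrangian Transformation; Interior Ellipsoid Method; Modified Barrier; Affine Scaling; Linear Convergence.

**Mathematics Subject Classifications:** 90C25; 90C51

## 1 Introduction

Dikin's affine scaling method [2] improves a positive vector by optimizing over an ellipsoid inscribed in the nonnegative orthant. Multiplier methods, such as the MBF method [9], alternate between unconstrained minimization and an explicit multiplier update. Matioli and Gonzaga [6] linked the two approaches for the truncated MBF transformation. Polyak [10] extended the link to LT methods built from a whole class $\Psi$ of transformations.

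Let $\Delta_N$ be the dual gap after $N$ steps. The main complexity result of [10], its Theorem 4, states that $\Delta_N\le\epsilon$ once $\sigma_N$ is of order $(q/\epsilon)\ln(\Delta_0/\epsilon)$. It assumes a kernel that is finite at zero, which excludes the MBF. It also assumes a first scaling parameter so large that the multipliers stay above half of a dual solution. The closing section of [10] suggests that in some instances the convergence is linear, with a ratio depending only on $q$.

For the untruncated MBF, the dual iteration is the Bregman proximal method with the logarithmic barrier. The closest work is that of De Marchi, Malitsky and Taylor [1]. Their Theorem 1 gives, for arbitrary scaling parameters $k_s>0$,

$$\Delta_N\le\frac{q}{\sigma_N}\Big(\mu+1+\frac14\ln\frac{\sigma_N}{k_1}\Big),\qquad \mu=\frac1q\sum_{i=1}^q\frac{\lambda_i^*}{\lambda_i^0},$$

where $\lambda^0$ is the starting vector and $\lambda^*$ is a dual solution. They treat general logarithmic barriers and show that the rate of that method cannot be improved in general. Geometric growth of $k_s$ makes their bound decay linearly, but the bound does not confine the steps to Dikin ellipsoids, and it does not extend to $\Psi$ (see Theorem 6).

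We obtain the following results under the assumptions of Section 2, with exact minimization at each step.

First, we introduce a cap on the scaling parameter and a safeguard on the multipliers. For every $\psi\in\Psi$ the resulting method moves within Dikin ellipsoids whose radius does not depend on $q$ or on the problem.

Second, for this method we remove the logarithm from the complexity bound, along with the restriction on the kernel and the need for a large first parameter. For a fixed positive safeguard parameter, $\Delta_N=O(q(1+\mu)/\sigma_N)$. For the untruncated MBF, a simple rescaling of the multipliers gives the same order for arbitrary $k_s>0$.

Third, when the scaling parameter equals the cap, we prove R-linear convergence with ratio $1-\Theta(1/\sqrt q)$ for the dual gap and, up to a factor $N$, for the error of a primal average. For the truncated MBF no safeguard is needed. Thus the behavior suggested in [10] holds for the original multiplier update on every such problem, given our choice of scaling parameters.

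Finally, we give matching lower bounds. We also show that the original method with geometrically growing parameters can fail for every $\psi\in\Psi$.

The order $\sqrt q\ln(1/\epsilon)$ is familiar from path-following methods [8], including those for nonsmooth objectives [11]. Tseng and Luo [12] obtained a linear ratio of the same form for affine scaling in linear programming (LP). What is new in the third result is that the LT method attains this order on general convex problems, with an asymptotically exact exponent.

Several ingredients come from earlier work. The quantity $\sum_i\lambda_i^*/\lambda_i$, and the idea of charging its growth to the progress in the objective, are used in [1]. An exponential estimate of the gap by the length of the trajectory appears, under the hypotheses above, in [10, Section 5]. Using the logarithm of the gap in a potential goes back to Karmarkar [5]. Residual-based scaling parameters were used by Griva and Polyak [4]. Our enlargement of the multipliers resembles the stabilization of online mirror descent in [3].

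Sections 2 and 3 fix the problem and the transformations. Section 4 describes the method, and Section 5 proves the upper bounds. Section 6 contains the lower bounds and the counterexample. Section 7 treats linear and quadratic programming (QP), and Section 8 concludes.

## 2 Problem Formulation and Basic Assumptions

Let $f$ and $-c_1,\dots,-c_q$ be convex, continuously differentiable functions on $\mathbb R^n$, and let $c=(c_1,\dots,c_q)$. We study

$$(P)\qquad f^*=\min\{f(x)\mid c(x)\ge0\}$$

under the assumptions of [10].

**A1.** The solution set of $(P)$ is nonempty and bounded.

**A2.** There is a point at which all $c_i$ are positive.

Put $L(x,\lambda)=f(x)-\langle\lambda,c(x)\rangle$ and $d(\lambda)=\inf_xL(x,\lambda)$. By A2, $d$ attains its maximum $f^*$ over $\mathbb R^q_+$. We fix any maximizer $\lambda^*$.

We call $(x,\lambda)$ a *Lagrangian pair* if $\lambda\in\mathbb R^q_{++}$ and $x$ minimizes $L(\cdot,\lambda)$. For such a pair, the inequality $d(\lambda')\le L(x,\lambda')$ reads

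$$d(\lambda')\le d(\lambda)+\langle c(x),\lambda-\lambda'\rangle,\qquad\lambda'\in\mathbb R^q_+.\tag{1}$$

Products, quotients, maxima and scalar functions of vectors are taken componentwise. The norm is Euclidean, $e=(1,\dots,1)$, and $\ln_+t=\ln\max\{1,t\}$. Dikin's ellipsoid with center $w\in\mathbb R^q_{++}$ and radius $R<1$ is

$$E(w,R)=\{\lambda:\|(\lambda-w)/w\|\le R\}.$$

## 3 Lagrangian Transformation

The class $\Psi$ of [10] consists of the $C^2$ functions $\psi:\mathbb R\to\mathbb R$ such that, for some $C>0$,

1. $\psi(0)=0$ and $\psi'(0)=1$;
2. $\psi'>0$, and $\psi'(t)\le C/t$ for $t>0$;
3. $-C\le\psi''<0$;
4. $\psi''(t)\le-1/C$ for $t<0$.

One member is the truncated MBF. It equals $\ln(1+t)$ for $t\ge\tau$, where $-1<\tau<0$, and is continued quadratically to the left.

For $w\in\mathbb R^q_{++}$ and $k>0$ the LT is

$$\mathcal L(x,w,k)=f(x)-k^{-1}\sum_{i=1}^q\psi(kw_ic_i(x)).\tag{2}$$

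Replacing $\psi(t)$ by $b\psi(t/b)$ and $k$ by $bk$, with $b=-\psi''(0)$, leaves (2) unchanged. We therefore assume $\psi''(0)=-1$.

Fix numbers $\omega,r,\alpha$ with

$$0<\omega\le\tfrac1{20},\qquad0<r\le\tfrac\omega3,\qquad0\le\alpha\le\omega,\qquad|\psi''(t)+1|\le\omega\ \text{ for }|t|\le2r.\tag{3}$$

By continuity, every small enough $r$ qualifies, and the choice involves only $\psi$ and $\omega$. For the truncated MBF with $\tau\le-1/50$ one can take $\omega=1/20$ and $r=1/100$.

The function $\chi=1-\psi'$ is increasing, and $\chi(0)=0$.

**Lemma 1.** *For $t,t'\in[-2r,2r]$ we have $\chi(t)-\chi(t')=D(t-t')$ with $|D-1|\le\omega$. Moreover, $|(1+t)\psi'(t)-1|\le2\omega|t|$.*

*Proof.* The first claim is the mean value theorem. Taking $t'=0$ gives $(1+t)\psi'(t)-1=t(1-D-Dt)$, and $|1-D-Dt|\le\omega+2r(1+\omega)\le2\omega$. $\square$

**Lemma 2.** *The function $\mathcal L(\cdot,w,k)$ has a minimizer. For any minimizer $x$, the pair $(x,\,w\psi'(kwc(x)))$ is Lagrangian. The same is true for $\psi(t)=\ln(1+t)$, extended by $-\infty$ for $t\le-1$.*

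*Proof.* Let $x^*$ solve $(P)$. The function $\mathcal L$ is closed, convex and finite at $x^*$. For existence it suffices to show that it tends to $+\infty$ along every ray $x^*+tv$, $v\ne0$. On such a ray $f$ is bounded below by an affine function of $t$. By property 2, each term $\psi(kw_ic_i)$ is bounded above by $O(\ln t)$.

If some $c_i$ becomes negative on the ray, it eventually decreases at least linearly. Its contribution to $\mathcal L$ then grows at least quadratically or becomes infinite. Otherwise the ray is feasible, and $f$ grows at least linearly by A1. In both cases $\mathcal L\to+\infty$.

Finally, $\nabla_x\mathcal L(x,w,k)=\nabla_xL(x,\lambda)$ for $\lambda=w\psi'(kwc(x))>0$. $\square$

## 4 Safeguarded LT Multipliers Method

We start from any Lagrangian pair $(x^0,\lambda^0)$ and put $w^0=\lambda^0$ and $r_0=0$. By Lemma 2, one minimization of (2) with arbitrary $w$ and $k$ supplies such a pair. Define the residual

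$$\nu_s=\|w^sc(x^s)\|.$$

At step $s\ge1$ choose $k_s>0$ with

$$k_{s-1}/2\le k_s\le r/\nu_{s-1},\tag{4}$$

where the lower bound is omitted for $s=1$. Then compute

$$x^s\in\operatorname{Argmin}_x\mathcal L(x,w^{s-1},k_s),\tag{5}$$

$$u^s=k_sw^{s-1}c(x^s),\qquad\lambda^s=w^{s-1}\psi'(u^s),\tag{6}$$

$$r_s=\|u^s\|,\qquad\theta_s=\frac{\alpha r_s}{\sqrt q},\qquad w^s=\max\Big\{\lambda^s,\ \frac{(1+\theta_s)w^{s-1}}{e+u^s}\Big\}.\tag{7}$$

If $c(x^s)=0$, then $x^s$ is feasible and $f(x^s)=d(\lambda^s)$, so both are optimal and we stop. All statements below concern the steps before this happens. Thus $\nu_s>0$, and $r_s>0$ for $s\ge1$.

The *original* LT method of [10] is (5)–(6) with $w^s=\lambda^s$. The purpose of the safeguard (7) is the inequality

$$\frac{(1+\theta_s)e}{w^s}\le\frac e{w^{s-1}}+k_sc(x^s).\tag{8}$$

**Remark 1.** If $\alpha=0$ and $(1+t)\psi'(t)\ge1$ on $[-2r,2r]$, then (7) gives $w^s=\lambda^s$, because $|u_i^s|\le2r$ by the next theorem. This covers the truncated MBF with $2r\le|\tau|$. In that case (4)–(7) is the method of [6, 10] with a particular choice of scaling parameters.

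**Theorem 1.** *Assume A1, A2, $\psi\in\Psi$ and (3). The method (4)–(7) is well defined, and the following hold for every $s\ge1$.*

1) *With $\xi^s=\lambda^s/w^s-e$,*
$$r_s\le(1+2\omega)r,\qquad\|\xi^s\|\le3\omega r_s,\qquad k_s\nu_s\le(1+\omega)r_s.\tag{9}$$

2) *$\lambda^s\in E(\lambda^{s-1},(1+7\omega)r)$.*

3) *$\lambda^s$ maximizes $d$ over an interior ellipsoid of the form $\{\lambda:\sum_ih_i(\lambda_i/w_i^{s-1}-1)^2\le R^2\}$, where $|h_i^{-1}-1|\le\omega$.*

*Proof.* 1) We use induction, starting from $\xi^0=0$. Write $u=u^s$, $\xi=\xi^{s-1}$ and $v=k_sw^{s-1}c(x^{s-1})$. Then $\|v\|\le r$ and $\|\xi\|\le3.3\omega r$. By Lemma 1 there is a vector $z$ with $\chi(z)=-\xi$ and $\|z\|\le3.5\omega r\le r/5$. We have

$$\lambda^s-\lambda^{s-1}=-w^{s-1}(\chi(u)+\xi)=-w^{s-1}(\chi(u)-\chi(z)).\tag{10}$$

Applying (1) to the two consecutive pairs and adding gives $\langle c(x^s)-c(x^{s-1}),\lambda^s-\lambda^{s-1}\rangle\ge0$, that is,

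$$\sum_i(u_i-v_i)(\chi(u_i)-\chi(z_i))\le0.\tag{11}$$

A term with $|u_i|\le2r$ equals $D_i(u_i-v_i)(u_i-z_i)$ with $|D_i-1|\le\omega$, so it is at least $-(1+\omega)(v_i-z_i)^2/4$. Such terms sum to at least $-0.4r^2$. A term with $|u_i|>2r$ is at least $r(1-\omega)(2r-r/5)>r^2$. Hence (11) excludes terms of the second kind.

In the norm $\|y\|_D^2=\sum_iD_iy_i^2$, inequality (11) now says that $\|2u-v-z\|_D\le\|v-z\|_D$. Therefore

$$\|u\|_D\le\tfrac12\big(\|v+z\|_D+\|v-z\|_D\big)\le\big(\|v\|_D^2+\|z\|_D^2\big)^{1/2},$$

and so

$$r_s^2\le\frac{1+\omega}{1-\omega}(1+12.25\omega^2)r^2\le(1+2\omega)^2r^2.$$

In particular $e+u>0$, so (7) makes sense and (8) holds. By (7),

$$\xi_i^s=\min\Big\{0,\frac{(1+u_i)\psi'(u_i)}{1+\theta_s}-1\Big\}.$$

Lemma 1 gives $|\xi_i^s|\le2\omega|u_i|+\theta_s$, whence $\|\xi^s\|\le(2\omega+\alpha)r_s\le3\omega r_s$. Moreover,

$$\frac{w_i^s}{w_i^{s-1}}\le\max\Big\{1+2r(1+\omega),\frac{1+2\omega r}{1-2r}\Big\}\le1+\omega,$$

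which gives the last inequality in (9). It follows that $r/\nu_s\ge k_s/2$, so (4) can be satisfied at the next step.

2) By (10) and (9),

$$\Big\|\frac{\lambda^s-\lambda^{s-1}}{\lambda^{s-1}}\Big\|=\Big\|\frac{\chi(u)+\xi}{e+\xi}\Big\|\le\frac{(1+4\omega)(1+2\omega)r}{1-3.3\omega r}\le(1+7\omega)r.$$

3) Put $p=\lambda/w^{s-1}-e$ and $p^s=\lambda^s/w^{s-1}-e=-\chi(u)$. By Lemma 1, $u_i=-h_ip_i^s$ with $|h_i^{-1}-1|\le\omega$. Take $R^2=\sum_ih_i(p_i^s)^2$. On the resulting ellipsoid $\|p\|\le(1+\omega)r_s<1$, so the ellipsoid is interior. For its points, (1) and the Cauchy–Schwarz inequality give

$$k_s(d(\lambda)-d(\lambda^s))\le\sum_ih_ip_i^s(p_i-p_i^s)\le0.\qquad\square$$

## 5 Convergence Analysis

Let

$$\Delta_s=f^*-d(\lambda^s),\qquad\sigma_s=\sum_{j=1}^sk_j,\qquad\ell_s=\sum_{j=1}^sr_j,\qquad P_s=\prod_{j=1}^s(1+\theta_j),\qquad Y_s=\sum_i\frac{\lambda_i^*}{w_i^s}.$$

Then $Y_0=q\mu$, with $\mu$ as in the Introduction. Put

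$$K=\mu\ \text{ if }\alpha=0,\qquad K=\min\{\mu,\ 2(1+\ln_+\mu)/\alpha\}\ \text{ if }\alpha>0.$$

Because of the safeguard, $\Delta_s$ need not be monotone, so we work with a corrected gap $V_s$. Define

$$\kappa=1-6\omega\ge0.7,\qquad\eta_s=r_s^2/k_s,\qquad V_s=\Delta_s+3\omega\eta_s,\qquad T_s=k_s(V_s+\kappa\eta_s),$$

with $\eta_0=0$. Thus $V_0=\Delta_0$ and $V_s\ge\Delta_s$.

**Lemma 3.** *Under the assumptions of Theorem 1, for every $s\ge1$,*

$$V_{s-1}-V_s\ge\kappa\eta_s,\tag{12}$$

$$T_s\le\sqrt q\,r_s+Y_{s-1}-(1+\theta_s)Y_s,\tag{13}$$

$$\frac{\kappa r_s^2}{T_s}\le1-\frac{V_s}{V_{s-1}}\le\ln\frac{V_{s-1}}{V_s}.\tag{14}$$

*Proof.* From (1), (10) and (9),

$$k_s(\Delta_{s-1}-\Delta_s)\ge\langle u^s,\chi(u^s)+\xi^{s-1}\rangle\ge(1-\omega)r_s^2-3\omega r_sr_{s-1}.$$

By (4), $r_sr_{s-1}/k_s\le\eta_s/2+\eta_{s-1}$. Hence $\Delta_{s-1}-\Delta_s\ge(1-2.5\omega)\eta_s-3\omega\eta_{s-1}$, which implies (12).

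Next, (1) gives $k_s\Delta_s\le k_s\langle c(x^s),\lambda^s-\lambda^*\rangle$. Here

$$k_s\langle c(x^s),\lambda^s\rangle=\sum_iu_i^s(1-\chi(u_i^s))\le\sqrt q\,r_s-(1-\omega)r_s^2,\tag{15}$$

and $-k_s\langle c(x^s),\lambda^*\rangle\le Y_{s-1}-(1+\theta_s)Y_s$ by (8). Since $T_s=k_s\Delta_s+(1-3\omega)r_s^2$, we obtain (13).

Finally, $\kappa r_s^2/T_s=1-V_s/(V_s+\kappa\eta_s)$, so (14) follows from (12). $\square$

Summing (13) and using the monotonicity of $V_s$ gives

$$\sigma_NV_N\le\sum_{s=1}^NT_s\le q\mu+\sqrt q\,\ell_N.\tag{16}$$

In the next theorem, item 2) is the bound of [10, Theorem 4], with explicit constants, for the method (4)–(7) and every $\psi\in\Psi$. Item 3) removes its logarithm.

**Theorem 2.** *Assume A1, A2, $\psi\in\Psi$ and (3). For the method (4)–(7) and every $N\ge1$:*

1) *$\Delta_N\le V_N\le\Delta_0\exp\big(\kappa(K-\ell_N/\sqrt q)\big)$;*

2) *if $0<\epsilon<\Delta_0$ and $\sigma_N\ge\dfrac{2q}\epsilon\Big(\mu+\ln\dfrac{\Delta_0}\epsilon\Big)$, then $\Delta_N\le\epsilon$;*

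3) *if $\alpha>0$, then*
$$\Delta_N\le\frac{2q\,(1+\max\{\mu,1/\alpha\})}{\sigma_N}.\tag{17}$$

*Proof.* 1) The inequality $(r_s-T_s/\sqrt q)^2\ge0$ and (13) give

$$\frac{r_s^2}{T_s}\ge\frac{2r_s}{\sqrt q}-\frac{T_s}q\ge\frac{r_s}{\sqrt q}+\frac{Y_s-Y_{s-1}}q.$$

By (14), the potential $\ln V_s+\kappa Y_s/q$ therefore falls by at least $\kappa r_s/\sqrt q$ at step $s$. Since $V_j\le\Delta_0$ and $Y_N\ge0$,

$$V_N\le\Delta_0\exp\Big(\kappa\Big(\frac{Y_j}q+\frac{\ell_j}{\sqrt q}-\frac{\ell_N}{\sqrt q}\Big)\Big),\qquad0\le j\le N.\tag{18}$$

Taking $j=0$ proves the claim with $\mu$ in place of $K$. This settles the cases $\alpha=0$ and $\mu\le1$.

For $\alpha>0$, (13) yields $(1+\theta_s)Y_s\le Y_{s-1}+q\theta_s/\alpha$, and hence

$$\frac{Y_s}q\le\frac1\alpha+\frac{\mu-1/\alpha}{P_s}\le\max\Big\{\mu,\frac1\alpha\Big\}.\tag{19}$$

Now let $\mu>1$. Since $\ln(1+\theta_s)\ge\theta_s/2$, every index $s$ with $P_s<\mu$ satisfies $\ell_s/\sqrt q\le2\alpha^{-1}\ln\mu$. If $P_N<\mu$, the bound with $2(1+\ln\mu)/\alpha$ in place of $K$ thus follows from $V_N\le\Delta_0$. Otherwise let $j$ be the first index with $P_j\ge\mu$. Then

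$$\frac{Y_j}q+\frac{\ell_j}{\sqrt q}\le\frac1\alpha+1+\frac{2\ln\mu}\alpha+2r\le\frac{2(1+\ln\mu)}\alpha,$$

and (18) completes the proof of 1).

2) Item 1) gives $\ell_N/\sqrt q\le\mu+\kappa^{-1}\ln(\Delta_0/V_N)$. If $\Delta_N>\epsilon$, substitution into (16) gives $\sigma_N\epsilon<2q(\mu+\ln(\Delta_0/\epsilon))$, a contradiction.

3) Insert $\sqrt q\,r_s\le T_s/2+qr_s^2/(2T_s)$ into (13) and use (14). This gives

$$T_s\le2(Y_{s-1}-Y_s)+\frac q\kappa\Big(1-\frac{V_s}{V_{s-1}}\Big).$$

As $k_s\le T_s/V_s$,

$$k_s\le\frac{2(Y_{s-1}-Y_s)}{V_s}+\frac q\kappa\Big(\frac1{V_s}-\frac1{V_{s-1}}\Big).$$

By (19), $0\le Y_s\le\bar Y:=q\max\{\mu,1/\alpha\}$. Since $1/V_s$ increases,

$$\sum_{s=1}^N\frac{Y_{s-1}-Y_s}{V_s}\le\frac{Y_0}{V_1}+\sum_{s=1}^{N-1}Y_s\Big(\frac1{V_{s+1}}-\frac1{V_s}\Big)\le\frac{\bar Y}{V_N}.$$

Thus $\sigma_NV_N\le2\bar Y+q/\kappa$, which proves (17). $\square$

**Remark 2.** The scaling parameter need not grow. For any $k>0$, the choice $k_s=\min\{k,r/\nu_{s-1}\}$ satisfies (4). By (9), $\nu_s^2\le2\eta_s\max\{1/k,\nu_{s-1}/r\}$, and $\eta_s\to0$ by (12). Hence $\nu_s\to0$, and $k_s=k$ for all large $s$. For $\alpha>0$, (17) then gives $\Delta_N=O(1/N)$.

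We turn to the largest parameter allowed by (4). The primal estimates concern the average

$$\bar x^N=S_N^{-1}\sum_{s=1}^NP_{s-1}k_sx^s,\qquad S_N=\sum_{s=1}^NP_{s-1}k_s.$$

**Theorem 3.** *Assume A1, A2, $\psi\in\Psi$ and (3), and run (5)–(7) with $k_s=r/\nu_{s-1}$. Put*

$$\gamma=\frac{(1-9\omega)r}{\sqrt q},\qquad G=\frac{\nu_0(\sqrt q+q\mu)}r,\qquad\epsilon_N=2G\exp(K-\gamma N).$$

*Then for every $N\ge1$:*

1) *$\Delta_N\le\epsilon_N$ and $\nu_N\le3\epsilon_N/r$;*

2) *$c_i(\bar x^N)\ge-4\epsilon_N/(r^2\lambda_i^0)$ for all $i$, and*
$$-4q\mu\,\epsilon_N/r^2\le f(\bar x^N)-f^*\le8\sqrt q\,N\epsilon_N/r.$$

*Proof.* 1) By (1),

$$\Delta_0\le\langle\lambda^0c(x^0),e-\lambda^*/\lambda^0\rangle\le\nu_0(\sqrt q+q\mu)\le G.$$

We show that $V_N\le G\exp(K-\gamma(N-1))$ by distinguishing long and short trajectories.

Suppose $\ell_{N-1}\ge(1-3\omega)r(N-1)$, which includes $N=1$. The claim follows from Theorem 2, because $\kappa(1-3\omega)\ge1-9\omega$.

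Suppose instead that $\ell_{N-1}<(1-3\omega)r(N-1)$. By (9),

$$\frac{k_{s+1}}{k_s}=\frac r{k_s\nu_s}\ge\frac r{(1+\omega)r_s}.$$

The arithmetic–geometric mean inequality for $r_1,\dots,r_{N-1}$ gives

$$k_N\ge k_1\big((1+\omega)(1-3\omega)\big)^{-(N-1)}\ge\frac r{\nu_0}\exp(2\omega(N-1)).$$

Also $\ell_N\le2rN\le\omega N\le\exp(\omega(N-1))$. Hence (16) yields $V_N\le G\exp(-\omega(N-1))$, and $\omega\ge\gamma$.

As $\gamma\le1/60$, we conclude that $V_N\le\epsilon_N$ for all $N\ge0$. Next, (9) and (12) give

$$\nu_s^2\le\frac{(1+\omega)^2\eta_s}{k_s}\le\frac{2\epsilon_{s-1}\nu_{s-1}}r.$$

Since $\nu_0\le3\epsilon_0/r$ and $6\exp(2\gamma)\le9$, induction gives $\nu_s\le3\epsilon_s/r$.

2) By 1), $1/k_N=\nu_{N-1}/r\le4\epsilon_N/r^2$. Also $S_N\ge P_{N-1}k_N\ge k_N$.

Multiply (8) by $P_{s-1}$ and sum. Concavity of $c_i$ gives

$$S_Nc_i(\bar x^N)\ge\frac{P_N}{w_i^N}-\frac1{\lambda_i^0}\ge-\frac1{\lambda_i^0}.$$

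This proves the bound on $c_i$. The lower bound on $f$ follows from $f(\bar x^N)-f^*\ge\langle\lambda^*,c(\bar x^N)\rangle$.

By (15), $f(x^s)=d(\lambda^s)+\langle\lambda^s,c(x^s)\rangle\le f^*+2r\sqrt q/k_s$. Convexity now gives

$$f(\bar x^N)-f^*\le\frac{2r\sqrt q\,NP_{N-1}}{S_N}\le\frac{2r\sqrt q\,N}{k_N}\le\frac{8\sqrt q\,N\epsilon_N}r.\qquad\square$$

**Corollary.** *In Theorem 3 take $\omega=1/20$ and fix $r$ depending only on $\psi$. With $\alpha=1/20$, the accuracy $\Delta_N\le\epsilon$ is reached from any Lagrangian pair in*

$$N=O\Big(\sqrt q\,\Big[\ln(2+\mu)+\ln_+\frac{q\nu_0}\epsilon\Big]\Big)\tag{20}$$

*steps. With $\alpha=0$ the same holds with $1+\mu$ in place of $\ln(2+\mu)$. The implied constants depend only on $\psi$.*

By Remark 1, the case $\alpha=0$ covers the original multiplier update for the truncated MBF.

For the untruncated MBF, which is not in $\Psi$, the logarithm can be removed with no restriction on the scaling parameters. The proof is a weighted form of the argument in [1, Lemma 3].

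**Theorem 4.** *Assume A1 and A2, and let $\psi(t)=\ln(1+t)$. Take any $w^0\in\mathbb R^q_{++}$ and any positive $k_1,k_2,\dots$. Run (5)–(6) with $w^s=(\sigma_{s+1}/\sigma_s)\lambda^s$ for $s\ge1$. Then*

$$\Delta_N\le\frac{9q}{\sigma_N}+\frac{2k_1}{\sigma_N^2}\sum_i\frac{\lambda_i^*}{w_i^0}.$$

*Proof.* Put $B_s=\sum_{j\le s}\sigma_jk_j$, so that $\sigma_s^2/2\le B_s\le\sigma_s^2$. Put $Z_s=\sigma_{s+1}\sum_i\lambda_i^*/w_i^s$, which equals $\sigma_s\sum_i\lambda_i^*/\lambda_i^s$ for $s\ge1$.

Fix $s$, and write $t=\lambda^s/w^{s-1}$ and $g=\sigma_{s-1}/\sigma_s$. We have $k_sc(x^s)=e/\lambda^s-e/w^{s-1}$, and $\lambda^{s-1}=gw^{s-1}$ if $s\ge2$. So (1) gives

$$\sigma_sk_s\Delta_s\le\sigma_s\sum_i(1-t_i)+Z_{s-1}-Z_s,$$

$$k_s(\Delta_s-\Delta_{s-1})\le\sum_i(1+g-t_i-g/t_i)\qquad(s\ge2).$$

Add $B_{s-1}/k_s$ times the second inequality to the first; for $s=1$ this weight is zero. With $U_s=B_s\Delta_s+Z_s$ and $U_0=Z_0$, we get

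$$U_s-U_{s-1}\le\frac1{k_s}\sum_i\big[B_s(1-t_i)+gB_{s-1}(1-1/t_i)\big]\le\frac q{k_s}\Big(\sqrt{B_s}-\sqrt{gB_{s-1}}\Big)^2.$$

Moreover, $0\le B_s-gB_{s-1}\le k_s(\sigma_s+B_s/\sigma_s)$. Hence

$$U_s-U_{s-1}\le\frac{q(B_s-gB_{s-1})^2}{k_sB_s}\le qk_s\Big(\frac{\sigma_s^2}{B_s}+2+\frac{B_s}{\sigma_s^2}\Big)\le\frac92qk_s.$$

Summation gives $\sigma_N^2\Delta_N/2\le Z_0+\frac92q\sigma_N$. $\square$

## 6 Lower Bounds and Uncontrolled Scaling

The order $q/\sigma_N$ in (17) is exact. The exponent $\gamma$ is optimal up to a factor $1+O(\omega)$ among all methods whose steps obey item 2) of Theorem 1.

**Theorem 5.** *Assume (3), and let $n=1$, $f(x)=x^2$, $c_1=\dots=c_q\equiv1$ and $\lambda^0=e$.*

1) *Every sequence with $\lambda^s\in E(\lambda^{s-1},(1+7\omega)r)$ satisfies $\Delta_N\ge q\exp(-(1+8\omega)rN/\sqrt q)$.*

2) *Every run of (4)–(7) satisfies $\Delta_N\ge q/(2+2\sigma_N)$.*

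*Proof.* Here $\lambda^*=0$ and $\Delta_N=\sum_i\lambda_i^N$.

1) Let $R=(1+7\omega)r\le0.45\omega$. For $|t|\le R$ we have $\ln(1+t)\ge-|t|/(1-R)$. So each step lowers $\sum_i\ln\lambda_i$ by at most $\sqrt q\,R/(1-R)\le(1+8\omega)r\sqrt q$. The arithmetic–geometric mean inequality gives the claim.

2) By (8), $1/w_i^N\le1+\sigma_N$. By (9), $\lambda_i^N\ge w_i^N/2$. $\square$

One might hope to get a linear rate from the original method simply by increasing $k_s$ geometrically. This fails for every member of $\Psi$.

**Theorem 6.** *For every $\psi\in\Psi$, $\rho>1$ and $k_1>0$ there is a problem $(P)$ with $n=3$, satisfying A1 and A2, on which the original LT method with $\lambda^0=e$ and $k_s=k_1\rho^{s-1}$ has $\lim_s\Delta_s>0$.*

*Proof.* Dividing $f$ and $c$ by $k_1$ turns an example with first parameter $1$ into one with first parameter $k_1$. Rescaling individual constraints turns any positive $\lambda^0$ into $e$. So we take $k_1=1$ and choose $\lambda^0$ freely.

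Let $\zeta=\rho^{-1/2}$. The function $\psi'$ is a decreasing bijection from $\mathbb R$ onto $(0,\infty)$. For $W>1$ define $p_1,p_2,p_3$ by

$$\psi'(p_1)=\zeta^2W,\qquad\psi'(Wp_2)=\zeta^2/W,\qquad\psi'(p_3)=\zeta.$$

Then $p_3>0$, and $0<p_2\le C/\zeta^2$ by property 2, while $p_1\to-\infty$ as $W\to\infty$. Fix $W$ so that $\delta:=-(p_1+p_2)>0$.

Let $q=m+2$, with $m$ chosen below. Take $c_1=x_1$, $c_2=x_2$ and $c_3=\dots=c_q=x_3$, so that A2 holds. For odd $s$ put

$$x^s=(p_1,p_2,p_3\zeta^{s-1}),\qquad\lambda^s=(W\zeta^{2s},\zeta^{2s},\zeta^s,\dots,\zeta^s).$$

For even $s$, including $s=0$ in the case of $\lambda^s$, interchange the first two coordinates. Substitution shows that $\lambda^s=\lambda^{s-1}\psi'(k_s\lambda^{s-1}c(x^s))$ for $s\ge1$. For convex $f$ the function $\mathcal L$ is strictly convex in $x$. These points are therefore the iterates of the method, provided that

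$$\nabla f(x^s)=g^s:=(\lambda_1^s,\lambda_2^s,m\zeta^s),\qquad s\ge1.$$

To construct $f$, put $a=p_3/(2\zeta)$, $h=a/m$ and $z^s=x^s-hg^s$. Then $z_3^s=a\zeta^s$. Define

$$F_s=\tfrac12ma\zeta^{2s},\qquad l_s(z)=F_s+\langle g^s,z-z^s\rangle\quad(s\ge1),\qquad l_0(z)=z_1+z_2+\delta.$$

For distinct $j,s\ge1$,

$$F_j-l_s(z^j)=\tfrac12ma(\zeta^j-\zeta^s)^2-\sum_{i=1}^2\lambda_i^s(z_i^j-z_i^s)\ge\big(\tfrac12ma(1-\zeta)^2-B\big)\zeta^{2s},$$

where $B$ does not depend on $j$, $s$ or $m$. Choose $m$ so large that the right side is nonnegative and $h\le\delta/2$. Note also that $l_0(z^j)=-h(\lambda_1^j+\lambda_2^j)<F_j$.

The $l_s$ have bounded coefficients, so $F=\sup_{s\ge0}l_s$ is a finite convex function. We have shown that $F(z^s)=F_s$ and $g^s\in\partial F(z^s)$. Let $f$ be the Moreau envelope [7],

$$f(x)=\min_z\{F(z)+\|x-z\|^2/(2h)\}.$$

It is convex and continuously differentiable. At $x^s=z^s+hg^s$ the minimum is attained at $z^s$. Thus $\nabla f(x^s)=g^s$ and $f(x^s)=F_s+h\|g^s\|^2/2$, and so

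$$d(\lambda^s)=f(x^s)-\langle g^s,x^s\rangle\to0.$$

On the other hand, $f\ge l_s-h\|\nabla l_s\|^2/2$ for every $s\ge0$. For $s=1$ this shows that $f$ is coercive on the feasible set $\mathbb R^3_+$, so A1 holds. For $s=0$ it gives $f^*\ge\delta-h>0$. $\square$

Consequently no problem-independent lower bound on the first scaling parameter ensures convergence of the original method for all nondecreasing sequences $\{k_s\}$. The theorem does not address thresholds that depend on the problem.

## 7 Lagrangian Transformation and Affine Scaling for LP and QP

Let $f(x)=\frac12\langle x,Qx\rangle+\langle a,x\rangle$ with $Q$ symmetric positive semidefinite, and let $c(x)=Ax-b$. Define $\psi_0\in\Psi$ by

$$\psi_0(0)=0,\qquad\psi_0'(t)=1-t\ \text{ for }t\le\tfrac12,\qquad\psi_0'(t)=\frac1{4t}\ \text{ for }t\ge\tfrac12.$$

Conditions (3) hold with $\omega=\alpha=1/20$ and $r=1/60$.

**Theorem 7.** *Assume A1 and A2, and run (5)–(7) with these data and $k_s=r/\nu_{s-1}$. Let $H=\operatorname{diag}(w^{s-1})^2$. Then $x^s$ is the unique solution of*

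$$(Q+k_sA^THA)x=A^Tw^{s-1}+k_sA^THb-a,\tag{21}$$

*and $\lambda^s$ maximizes $d$ over $E(w^{s-1},r_s)$. From any Lagrangian pair, the number of systems (21) needed to reach $\Delta_N\le\epsilon$ is bounded by (20), with an absolute constant.*

*Proof.* By (9), $|u_i^s|<1/2$, so $\psi_0'(u^s)=e-u^s$. The equation $\nabla_x\mathcal L=0$ at $x^s$ is therefore (21).

If the matrix were singular, there would be $v\ne0$ with $Qv=0$ and $Av=0$. The line through a solution in direction $v$ would be feasible. On it $f$ would be affine and bounded below, hence constant, contrary to A1.

In the proof of item 3) of Theorem 1 we can take $h_i=1$, which gives $R=r_s$. The count follows from the Corollary. $\square$

For LP the dual step is

$$\lambda^s\in\operatorname{Argmax}\{\langle b,\lambda\rangle\mid A^T\lambda=a,\ \lambda\in E(w^{s-1},r_s)\}.$$

This is Dikin's subproblem [2], except that the next ellipsoid is centered at $w^s=(1+\theta_s)\lambda^s/(e-(u^s)^2)$ instead of $\lambda^s$. The count matches the usual $\sqrt q\ln(1/\epsilon)$ order of path-following methods and does not improve on it.

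## 8 Concluding Remarks

The upper bounds use the problem only through the existence of the minimizers (5), convexity and duality. They need no self-concordance of the data, no Lipschitz constants and no uniqueness of solutions.

Their scope has three limits. Apart from Section 7, they count exact unconstrained minimizations. The bounds without a logarithm require enlarged multipliers, either $\alpha>0$ or the rescaling of Theorem 4. For the original update $w^s=\lambda^s$ we prove the linear rate only under the condition of Remark 1.

A natural next step is a stopping rule for (5) that preserves Lemma 3. It would allow the outer bounds to be combined with complexity estimates for the inner solver.

## References

[1] De Marchi A., Malitsky Y., Taylor A. B. "Mirror descent algorithms with logarithmic barriers," arXiv:2608.22834, 2026.

[2] Dikin I. "Iterative solution of problems of linear and quadratic programming," Soviet Mathematics Doklady, 8, 674–675, 1967.

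[3] Fang H., Harvey N., Portella V., Friedlander M. "Online mirror descent and dual averaging: keeping pace in the dynamic case," Journal of Machine Learning Research, 23, 2022.

[4] Griva I., Polyak R. "Primal-dual nonlinear rescaling method with dynamic scaling parameter update," Mathematical Programming, 106, 237–259, 2006.

[5] Karmarkar N. "A new polynomial-time algorithm for linear programming," Combinatorica, 4, 373–395, 1984.

[6] Matioli L., Gonzaga C. "A new family of penalties for augmented Lagrangian methods," Numerical Linear Algebra with Applications, 15, 925–944, 2008.

[7] Moreau J. "Proximité et dualité dans un espace hilbertien," Bulletin de la Société Mathématique de France, 93, 273–299, 1965.

[8] Nesterov Yu., Nemirovsky A. "Interior-Point Polynomial Algorithms in Convex Programming," SIAM, Philadelphia, 1994.

[9] Polyak R. "Modified barrier functions (theory and methods)," Mathematical Programming, 54, 177–222, 1992.

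[10] Polyak R. "Lagrangian transformation and interior ellipsoid methods in convex optimization," Journal of Optimization Theory and Applications, 164, 966–992, 2015. Statements and numbering refer to the preprint of November 16, 2012.

[11] Tran-Dinh Q., Kyrillidis A., Cevher V. "An inexact proximal path-following algorithm for constrained convex minimization," SIAM Journal on Optimization, 24, 1718–1745, 2014.

[12] Tseng P., Luo Z.-Q. "On the convergence of the affine-scaling algorithm," Mathematical Programming, 56, 301–319, 1992.
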